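# Measuring Cross-Predictability via the Dantzig Path: Sharp Parseval Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized Dantzig selector of Hong, Gu and Whitehouse scores how well one time series is predicted by the past of others, using a linear program that contains no squared error. We ask what this program reveals about the variance $V$ that can actually be predicted. Let $K(\lambda)$ be its optimal value and $\theta(\lambda)$ the largest residual correlation at the optimum. For every covariance matrix, in every dimension, we prove

$$\mathsf L\,V\le\int_0^\infty\theta(\lambda)^2\,d\lambda\le V,\qquad 2V\le\int_0^\infty\frac{K(\lambda)^2}{\lambda^2}\,d\lambda\le4V,$$

where $\mathsf L=0.6627\ldots$ is the Laplace limit. All four constants are optimal. It follows that, on every design, the area under the $\ell_1$-norm path of the Dantzig selector is at least $\mathsf L$ times that of the lasso. We also obtain the best constants, for real spaces, in the Lions–Peetre theorem on interpolation between a space and its dual.

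The function $\theta$ also controls clustering. Consider $T$ observations of a standardized $d$-dimensional Gaussian autoregression with independent clusters and bounded correlation time. With high probability, a series has the cluster recovery property at a fixed $\lambda\ge3/2$ once $T\gtrsim\log d/\theta(2\lambda)^2$. For $\lambda\le d^{1/4}/3$, this order is necessary in the worst case for naming even one other member of its cluster.

## 1 Introduction

A natural way to cluster time series is to group those that predict one another. Hong, Gu and Whitehouse [10] do this by solving, for each series, the linear program

$$\min_\beta\ \|\beta\|_1+\lambda\|\Sigma\beta-\gamma\|_\infty. \tag{1.1}$$

Here $\Sigma$ is the covariance of the present values, and $\gamma$ is their covariance with the next value of the target. They call the resulting similarity *cross-predictability*.

The classical measure of predictability is the variance $V=\gamma^\top\Sigma^+\gamma$ of the best linear forecast. It is invariant under every change of basis of the predictors, whereas (1.1) depends strongly on the basis. This raises a question: *how accurately do the optimal values of (1.1) determine $V$?*

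If $\Sigma=I$, the optimal residual $\theta(\lambda)$ is the $\lceil\lambda\rceil$-th largest of the $|\gamma_j|$, and Parseval's identity gives $\int\theta^2=V$. Series in one cluster, however, can be almost collinear. We determine exactly how much of the identity survives. Our contributions are as follows.

- **Sharp Parseval inequalities.** For any $\Sigma$, the integral $\int\theta^2$ lies between $\mathsf LV$ and $V$, and $\int(K/\lambda)^2$ lies between $2V$ and $4V$. The constant $\mathsf L$ is approached by predictors built from a random walk and an independent first-order autoregression.
- **Two consequences.** We get a sharp comparison of the Dantzig and lasso paths with no condition on the design, and the optimal constants in the real Lions–Peetre theorem.
- **Finite samples.** For standardized Gaussian autoregressions with bounded correlation time, the curve $K(\lambda)/\lambda$ is uniformly estimable without sparsity. This gives a cluster recovery guarantee in terms of $\theta$. For independent clusters, it removes the square of the cluster size from the sample size required in [10].

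**Notation.** We write $\|\cdot\|_p$ for vector norms, $\|\cdot\|$ for a Hilbert norm, and $\|M\|_2$, $\|M\|_F$ and $M^+$ for the operator norm, Frobenius norm and pseudoinverse of a matrix. Integrals without limits are over $(0,\infty)$.

## 2 Related Work

**The Dantzig selector and the lasso.** The Dantzig selector is due to Candès and Tao [5]. Juditsky and Nemirovski [12] studied penalized forms such as (1.1) under conditions on the design. The selector coincides with the lasso under diagonal dominance and related conditions [11, 15]. The two obey similar error bounds under sparsity and restricted eigenvalue conditions [3]. On correlated data their paths can differ visibly [7]. Our comparison concerns the whole path and holds for all designs.

**Interpolation theory.** The value of (1.1) is the Peetre $K$-functional between a polyhedral norm and its dual. Lions and Peetre [14] proved that the real interpolation space $(E,E^*)_{1/2,2}$ is a Hilbert space up to equivalence of norms, and Cobos and Schonbek [6] removed their reflexivity assumption. The existence of *some* constants in our main theorem should therefore be credited to this theory. For the complex method the identification is isometric [6, 19]. For $\Sigma=I$, the constants $4$ and $2$ are those of Hardy's inequality and of its reverse for decreasing functions [16]. We know of no earlier determination of the optimal constants for general norms. The main new steps are the two lower bounds and the extremal construction.

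**High-dimensional autoregression and clustering.** Han, Lu and Liu [9] and Basu and Michailidis [1] estimate structured transition matrices. Guðmundsson and Brownlees [8] detect groups when a stochastic block model generates the coefficients. The closest work to our sample results is [10]. Like that paper, we use the primal-dual witness method [18], in the form developed for subspace clustering [17].

## 3 Problem Setup

### 3.1 The Regularized Dantzig Selector

A *regression pair* $(\Sigma,\gamma)$ consists of a positive semidefinite $d\times d$ matrix and a vector in its range. Equivalently,

$$\Sigma_{jk}=\langle x_j,x_k\rangle,\qquad\gamma_j=\langle x_j,y\rangle$$

for predictors $x_1,\dots,x_d$ and a response $y$ in a real Hilbert space. Write $x[\beta]=\sum_j\beta_jx_j$. The *predictable variance* $V=\gamma^\top\Sigma^+\gamma$ is the squared norm of the projection of $y$ onto the span of the predictors.

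For $\lambda>0$, let $K(\lambda)$ be the value of (1.1). The Dantzig selector and the lasso at level $s$ give

$$D(s)=\min\{\|\beta\|_1:\|\Sigma\beta-\gamma\|_\infty\le s\},\qquad
\beta^{\rm lasso}(s)\in\arg\min_\beta\ \tfrac12\beta^\top\Sigma\beta-\gamma^\top\beta+s\|\beta\|_1 .$$

### 3.2 The Autoregressive Model

For the sample results, we observe $X_1,\dots,X_T\in\mathbb R^d$, with $d\ge2$, from the stationary process

$$X_{t+1}=AX_t+Z_t,\qquad Z_t\overset{\rm iid}\sim N(0,\Psi),\quad\Psi\succ0 .$$

The matrix $A$ has spectral radius less than one and is block diagonal with respect to the clusters. Every series has variance one.

Fix a target series $i$ and put $n=T-1$. The population pair $(\Sigma,\gamma)$ has $x_j=X_{t,j}$ and $y=X_{t+1,i}$ in $L^2$. The sample pair $(\hat\Sigma,\hat\gamma)$ has $x_j=n^{-1/2}(X_{t,j})_{t\le n}$ and $y=n^{-1/2}(X_{t+1,i})_{t\le n}$ in $\mathbb R^n$.

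## 4 Main Results

### 4.1 Preliminaries

**Definition 4.1 (Dantzig Spectrum).** The *Dantzig spectrum* $\theta(\lambda)$ of a regression pair is the left derivative of the concave function $K$.

Except at finitely many $\lambda$, every minimizer of (1.1) satisfies $\|\Sigma\beta-\gamma\|_\infty=\theta(\lambda)$; see §A.1.

**Definition 4.2 (Cluster Recovery Property [10]).** Series $i$ has the *cluster recovery property* (CRP) at $\lambda$ if every minimizer of (1.1) for its sample pair is nonzero and supported on the cluster of $i$.

We write

$$\mathsf L=\max_{u>0}\frac{u}{\cosh u}=0.66274\ldots$$

This is the Laplace limit, familiar from the series solution of Kepler's equation.

### 4.2 Parseval Inequalities

**Theorem 4.3.** *Every regression pair satisfies*

$$\mathsf L\,V\le\int\theta(\lambda)^2\,d\lambda\le V \tag{4.1}$$

*and*

$$2V\le\int\frac{K(\lambda)^2}{\lambda^2}\,d\lambda\le4V. \tag{4.2}$$

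*None of the four constants can be improved uniformly in $d$, even among the population pairs of Section 3.2.*

Thus the optimal values determine $V$ within a factor $1/\mathsf L<1.51$, however ill-conditioned $\Sigma$ is. The integration matters. The pointwise bound $K(\lambda)^2/\lambda\le V$ has no converse, since §A.5 gives pairs with $\sup_\lambda K(\lambda)^2/\lambda=1$ and $V\to\infty$.

**Corollary 4.4.** *For every regression pair,*

$$\mathsf L\int\|\beta^{\rm lasso}(s)\|_1\,ds\le\int D(s)\,ds\le\int\|\beta^{\rm lasso}(s)\|_1\,ds ,$$

*and both constants are optimal.*

The Dantzig selector has the least $\ell_1$ norm among vectors satisfying the lasso's residual constraint. Over the whole path it can therefore save up to $33.7\ldots\%$ of the lasso's $\ell_1$ norm, and never more.

**Corollary 4.5.** *Let $E$ be a real Banach space, continuously and densely embedded in a Hilbert space $H$. Put $\|y\|_*=\sup_{\|x\|_E\le1}\langle x,y\rangle$ and $K(\lambda,y)=\inf_{x\in E}\{\|x\|_E+\lambda\|y-x\|_*\}$. Then, for all $y\in H$,*

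$$\sqrt2\,\|y\|\le\Big(\int\frac{K(\lambda,y)^2}{\lambda^2}\,d\lambda\Big)^{1/2}\le2\,\|y\| .$$

*Both constants are optimal over this class of spaces.*

### 4.3 Estimation and Cluster Recovery

We now work in the model of Section 3.2. Let the *correlation time* $\tau$ be the least number such that

$$\operatorname{Var}\Big(\sum_tc_t\,u^\top X_t\Big)\le\tau\,u^\top\Sigma u\sum_tc_t^2$$

for all $u$ and all finite sequences $(c_t)$. It is invariant under changes of basis. Summing autocorrelations gives $\tau\le(1+\varrho)/(1-\varrho)$, where $\varrho=\|\Sigma^{-1/2}A\Sigma^{1/2}\|_2<1$. For a confidence parameter $\zeta>0$, put

$$\epsilon=4\sqrt{\tau\zeta/n}.$$

**Theorem 4.6.** *Fix a target and a nonempty set of predictors. Let $K$ and $\hat K$ be the population and sample values of (1.1) with these predictors, and suppose $\epsilon\le1$. For each fixed $\lambda$, with probability at least $1-6de^{-\zeta}$,*

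$$-2\epsilon\le\frac{\hat K(\lambda)-K(\lambda)}{\lambda}\le\frac94\epsilon. \tag{4.3}$$

*Moreover, $\sup_{\lambda>0}|\hat K(\lambda)-K(\lambda)|/\lambda\le4\epsilon$ with probability at least $1-8d\epsilon^{-1}e^{-\zeta}$.*

On the last event, (4.2) gives $V\ge\frac14\int(\hat K/\lambda-4\epsilon)_+^2\,d\lambda$. Given a bound on $\tau$, this is a lower confidence bound for $V$ that needs no sparsity.

Let $C$ be the cluster of $i$, and let $\theta_i$ and $V_i$ belong to the pair $(\Sigma_{CC},\gamma_C)$. Let $\mathcal F_C$ be the $\sigma$-field generated by the entire paths of the series in $C$. Put

$$\alpha^2=\max_{j\notin C}\operatorname{Var}\big(\mathbb E[X_{t,j}\mid\mathcal F_C]\big),\qquad\eta=\alpha+\epsilon .$$

For independent clusters, $\alpha=0$.

**Theorem 4.7.** *Fix $\lambda$, and suppose that either*

*(a) $\lambda=3/2$ and $\|\gamma_C\|_\infty\ge10\eta$, or*

*(b) $\lambda\ge3/2$ and $\theta_i(2\lambda)\ge10\eta$.*

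*Then series $i$ has the CRP at $\lambda$ with probability at least $1-13d^2e^{-\zeta}$. The same holds if series $i$ is removed from the predictors, both in the program and in the hypotheses.*

With $\zeta=4\log d$, the conclusion holds simultaneously for all series meeting the hypotheses, with probability at least $1-13/d$. Part (b) matters because a larger $\lambda$ asks for more neighbors. For an orthonormal design with distinct nonzero $|\gamma_j|$ and noninteger $\lambda<d$, the solution has exactly $\lfloor\lambda\rfloor$ nonzero entries.

The lower bound in (4.1) turns (b) into a condition on the predictable variance.

**Corollary 4.8.** *Let $r$ be the inradius of the symmetrized convex hull of the columns of $\Sigma_{CC}^{1/2}$. If $r\sqrt{V_i}\ge25\eta$, then hypothesis (b) holds whenever $3/2\le\lambda\le V_i/(4\|\gamma_C\|_\infty^2)$.*

For a converse, fix $1\le m<d$ and $\vartheta>0$ with $m\vartheta^2\le1/2$. For $S\subseteq\{2,\dots,d\}$ with $|S|\le m$, let $\mathbb P_S$ be the model in which series $2,\dots,d$ and $\xi$ are independent standard Gaussian white noises, and

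$$X_{t+1,1}=\vartheta\sum_{j\in S}X_{t,j}+\sqrt{1-|S|\vartheta^2}\,\xi_t .$$

The cluster of series 1 is $\{1\}\cup S$. Here $\Sigma=I$, $\alpha=0$, $\tau\le2$, and $\theta_1(\lambda)=\vartheta$ for $\lambda\le|S|$.

**Theorem 4.9.** *If $S$ is uniform among the sets of size $m$, then every estimator $\hat\jmath\in\{2,\dots,d\}$ satisfies*

$$\mathbb P(\hat\jmath\in S)\le\frac{m\,e^{n\vartheta^2}}{\sqrt{d-m}} .$$

Take $m=\lceil2\lambda\rceil$ with $3/2\le\lambda\le d^{1/4}/3$. If $n\le\log d/(8\vartheta^2)$, every method names a member of $S$ with vanishing probability as $d\to\infty$. By Theorem 4.7, the selector without the target's own lag succeeds once $n$ is a large constant times $\log d/\vartheta^2$.

**Remark 4.10 (Comparison with [10]).** Condition (A.22) of [10] involves the product $r_0r_1$ of the inradii generated by the lag-zero and lag-one covariance blocks. For an invertible $m\times m$ matrix $M$, the reciprocal of this inradius is

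$$\max_{\sigma\in\{\pm1\}^m}\|M^{-\top}\sigma\|_2\ge\|M^{-1}\|_F\ge\sqrt m\,|\det M|^{-1/m}.$$

For standardized series both determinants have modulus at most one, so a cluster of size $m$ forces $r_0r_1\le1/m$. That condition therefore requires $T\gtrsim m^2\log d/\|\gamma_C\|_\infty^2$. For independent clusters and bounded $\tau$, Theorem 4.7(a) removes the factor $m^2$. For dependent clusters the hypotheses are not comparable, because $\alpha$ can exceed the largest pairwise correlation used in [10].

**Remark 4.11 (Why the spectrum appears).** A within-cluster solution padded with zeros must pass a primal check as well as a dual one: outside series must not have larger residual correlations than inside series. Section A.2 of [10] makes only the dual check, and the range (A.21) displayed there is too wide as a result.

For example, take $A=0.9I$, $\Sigma=I$, singleton clusters and fixed $d\ge2$. For large $T$ that range contains $\lambda=2d$. The inradius of the sample predictors tends to $d^{-1/2}$, so by Lemma E.1(iv) the minimizer is eventually the least squares vector. Almost surely, this vector has no zero entry. Hypothesis (b) supplies the primal check and also implies the dual one.

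## 5 Conclusion

The path of the regularized Dantzig selector accounts for at least a fraction $\mathsf L$ of the predictable variance on every design, and this fraction is optimal. In the Gaussian model, the height of the same path certifies how large $\lambda$ can be without creating links between clusters. We have not optimized the constants in the sample results. The CRP also does not assert that each cluster is connected in the selected graph, and we make no such claim.

## References

[1] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.

[2] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[3] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[4] A. Brown, P. Halmos and A. Shields. Cesàro operators. *Acta Sci. Math. (Szeged)*, 1965.

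[5] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 2007.

[6] F. Cobos and T. Schonbek. On a theorem by Lions and Peetre about interpolation between a Banach space and its dual. *Houston J. Math.*, 1998.

[7] B. Efron, T. Hastie and R. Tibshirani. Discussion of [5]. *Ann. Statist.*, 2007.

[8] G. Guðmundsson and C. Brownlees. Detecting groups in large vector autoregressions. *J. Econometrics*, 2021.

[9] F. Han, H. Lu and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *J. Mach. Learn. Res.*, 2015.

[10] D. Hong, Q. Gu and K. Whitehouse. High-dimensional time series clustering via cross-predictability. *AISTATS*, 2017.

[11] G. James, P. Radchenko and J. Lv. DASSO: connections between the Dantzig selector and lasso. *J. R. Stat. Soc. B*, 2009.

[12] A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inform. Theory*, 2011.

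[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[14] J.-L. Lions and J. Peetre. Sur une classe d'espaces d'interpolation. *Publ. Math. IHÉS*, 1964.

[15] N. Meinshausen, G. Rocha and B. Yu. A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.*, 2007.

[16] P. Renaud. A reversed Hardy inequality. *Bull. Austral. Math. Soc.*, 1986.

[17] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[18] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 2009.

[19] F. Watbled. Complex interpolation of a Banach space with its dual. *Math. Scand.*, 2000.

## A Proof of Theorem 4.3 and Corollary 4.4

We may assume $\gamma\ne0$. The proof has three steps.

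1. We describe the path and compare it with the lasso, which gives both upper bounds (§A.1 and §A.2).
2. We compare the solutions at two values of $\lambda$ with a fixed ratio. Optimizing the ratio gives the constant $\mathsf L$ (§A.3), and averaging over it gives the constant $2$ (§A.4).
3. We construct pairs that approach each constant (§A.5).

### A.1 Structure of the Path

Write (1.1) as a linear program in nonnegative variables. Its feasible set does not depend on $\lambda$, so $K$ is the minimum of finitely many nondecreasing affine functions. We have $K(\lambda)\le\|\Sigma^+\gamma\|_1$ for all $\lambda$. By the triangle inequality, $K(\lambda)=\lambda\|\gamma\|_\infty$ when $\lambda\max_{jk}|\Sigma_{jk}|\le1$. Hence there are finitely many breakpoints $\lambda_p>0$ and weights $c_p>0$ with

$$K(\lambda)=\sum_pc_p\min(\lambda,\lambda_p).$$

Setting $f=K-\lambda\theta$, we obtain

$$\theta(\lambda)=\sum_pc_p\mathbf 1\{\lambda\le\lambda_p\},\qquad f(\lambda)=\sum_pc_p\lambda_p\mathbf 1\{\lambda>\lambda_p\}. \tag{A.1}$$

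Let $\beta$ be a minimizer at an interior point of a linear piece of $K$. Its objective is an affine function of $\lambda$ that lies above $K$ and touches it at that point. It therefore agrees with $K$ on the whole piece. Choosing one minimizer per piece gives a step function $\beta_\lambda$ with

$$\|\beta_\lambda\|_1=f(\lambda),\qquad\|\Sigma\beta_\lambda-\gamma\|_\infty=\theta(\lambda).$$

Put $I=\int\theta^2$. Expanding (A.1) gives a case of the Hardy operator isometry of [4]:

$$\int\frac{f(\lambda)^2}{\lambda^2}\,d\lambda=\sum_{p,p'}c_pc_{p'}\min(\lambda_p,\lambda_{p'})=I. \tag{A.2}$$

The function $D$ is convex and satisfies $D(s)\ge K(\lambda_p)-\lambda_ps$. Equality holds at $s=\theta(\lambda_p)$ and at $s=\theta(\lambda_p+)$, so $D$ has slope $-\lambda_p$ between these points. These intervals cover $[0,\|\gamma\|_\infty]$, and $D$ vanishes from $\|\gamma\|_\infty$ on. Integrating by parts,

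$$2\int D(s)\,ds=\sum_p\lambda_p\big(\theta(\lambda_p)^2-\theta(\lambda_p+)^2\big)=I. \tag{A.3}$$

### A.2 Upper Bounds

Let $F(s)$ be the optimal value of the lasso. It is concave, with $F(0)=-V/2$ and $F(s)=0$ for $s\ge\|\gamma\|_\infty$. It is continuous at zero because $0\le F(s)-F(0)\le s\|\Sigma^+\gamma\|_1$. Since $\|\beta^{\rm lasso}(s)\|_1$ is a supergradient of $F$ at $s$,

$$\int\|\beta^{\rm lasso}(s)\|_1\,ds=V/2. \tag{A.4}$$

The optimality conditions of the lasso give $\|\Sigma\beta^{\rm lasso}(s)-\gamma\|_\infty\le s$. Thus $D(s)\le\|\beta^{\rm lasso}(s)\|_1$, and $I\le V$.

As $K(\lambda)=\int_0^\lambda\theta$, Hardy's inequality gives $\int K^2/\lambda^2\le4I\le4V$. Identities (A.3) and (A.4) also show that Corollary 4.4 is equivalent to (4.1).

### A.3 Lower Bound on the Residual Integral

Comparing decompositions at neighboring scales is a standard device in real interpolation [2]. We use a comparison in which the quadratic terms cancel. Since $\Sigma$ is symmetric,

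$$\gamma^\top(\beta_a-\beta_b)=\beta_a^\top(\gamma-\Sigma\beta_b)-\beta_b^\top(\gamma-\Sigma\beta_a).$$

With $g(\lambda)=\gamma^\top\beta_\lambda$, Hölder's inequality gives

$$g(a)-g(b)\le f(a)\theta(b)+f(b)\theta(a). \tag{A.5}$$

The step function $g$ equals $0$ for small $\lambda$, where $\beta_\lambda=0$. It equals $V$ for large $\lambda$, where $\Sigma\beta_\lambda=\gamma$. Fix $q>1$. A jump of $g$ of size $\delta$ contributes $\delta\log q$ to $\int(g(qb)-g(b))\,db/b$. Therefore

$$V\log q\le\int\big[f(qb)\theta(b)+f(b)\theta(qb)\big]\frac{db}{b}. \tag{A.6}$$

By Cauchy–Schwarz and (A.2), the two terms on the right are at most $q^{1/2}I$ and $q^{-1/2}I$. Taking $q=e^{2u}$ gives $uV\le I\cosh u$ for all $u>0$. Hence $I\ge\mathsf LV$.

### A.4 Lower Bound on the Value Integral

We need the following identity, which is proved in Section B.

**Lemma A.1.** *The functions in (A.1) satisfy*

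$$\iint\frac{|a-b|}{(a+b)^3}\,f(a)\theta(b)\,da\,db=\frac14\int\frac{K(\lambda)^2}{\lambda^2}\,d\lambda .$$

Integrate (A.6) over $q>1$ against $(q-1)(q+1)^{-3}\,dq$. On the left, integration by parts gives

$$\int_1^\infty\frac{q-1}{(q+1)^3}\log q\,dq=\int_1^\infty\frac{dq}{(q+1)^2}=\frac12 .$$

On the right, substitute $a=qb$. This yields

$$\frac V2\le\iint_{a>b}\frac{a-b}{(a+b)^3}\big[f(a)\theta(b)+f(b)\theta(a)\big]\,da\,db=\frac14\int\frac{K(\lambda)^2}{\lambda^2}\,d\lambda ,$$

which is the lower bound in (4.2).

### A.5 Existence of Near-Extremal Designs

**The constants $1$, $2$ and $4$.** Let $\Sigma=I$. By Lemma E.1(i), $\theta(\lambda)$ is the $\lceil\lambda\rceil$-th largest $|\gamma_j|$ for $\lambda\le d$, and is zero afterwards. Thus $\int\theta^2=V$. For $d=1$ we also have $\int K^2/\lambda^2=2V$.

Next take $\gamma_j=\sqrt j-\sqrt{j-1}$, so that $V=\frac14\log d+O(1)$. Then $K(\lambda)^2\le\lambda$ everywhere, and $K(\lambda)^2\ge\lambda-1$ on $[1,d]$. Hence $\int K^2/\lambda^2\ge\log d-O(1)$, and the constant $4$ is optimal.

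**The constant $\mathsf L$.** We use a converse to (A.5), also proved in Section B.

**Lemma A.2.** *Let $0=s_0<\dots<s_N$, $\ f_0>\dots>f_N=0$ and $g_0\ge\dots\ge g_N=0$. Suppose that*

$$g_j-g_k\le f_js_k+f_ks_j\qquad\text{for all }j<k. \tag{A.7}$$

*Then some regression pair has $V=g_0$ and $D(s_j)\le f_j$ for all $j$.*

Fix an integer $M\ge1$ and put $h=M^{-1/2}$, $\ell=Mh$ and $N=M+2$. For $1\le j\le M+1$, set

$$u_j=(j-1)h,\qquad s_j=e^{u_j},\qquad f_j=e^{-u_j}.$$

At the two ends, set $(u_0,s_0,f_0)=(0,0,2)$ and $(u_N,s_N,f_N)=(\ell,2e^\ell,0)$. For all $j$, let $g_j=2(\ell-u_j)/\mathsf L$.

Let $j<k$ and $u=u_k-u_j$. The left side of (A.7) is $2u/\mathsf L\le2\cosh u$. The right side is $2\cosh u$, $2e^u$ or $4e^u$, according as none, one or both of the indices are ends. So (A.7) holds.

Since $D$ is convex and $D(s_N)=0$, the trapezoid rule gives $\int D\le\frac32+M\sinh h+\frac12$. By (A.3),

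$$\frac1V\int\theta^2\le\mathsf L\,\frac{2+M\sinh h}{Mh}\longrightarrow\mathsf L\qquad(M\to\infty).$$

**Reduction to the autoregressive model.** Multiplying all predictors by $c>0$ replaces $D(s)$ by $D(s/c)/c$, which preserves $\int D$ and $V$. We may therefore assume $\|x_j\|\le1$.

Replace each $x_j$ by the two unit vectors $x_j\pm(1-\|x_j\|^2)^{1/2}z_j$. Here the $z_j$ are orthonormal, and orthogonal to $y$ and to all the original predictors. This preserves $V$. For coefficients $(\beta^+,\beta^-)$ with sum $\beta$, the residual correlations are

$$(\gamma-\Sigma\beta)_j\mp(1-\|x_j\|^2)(\beta_j^+-\beta_j^-).$$

So it is optimal to take $\beta^+=\beta^-$, and $D$ is preserved too. The Gram matrix now has unit diagonal.

Next add $\delta>0$ to its diagonal, and denote the new quantities by $V_\delta$ and $D_\delta$. As $\delta\to0$, we have $V_\delta\to V$ and $D_\delta(0)$ stays bounded, because $\gamma$ lies in the range of $\Sigma$. Also $D_\delta(s+\delta D(0))\le D(s)$. Hence $\limsup_{\delta\to0}\int D_\delta\le\int D$. After rescaling, positive definite correlation matrices approach the constant $\mathsf L$.

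Finally, take any pair with a positive definite correlation matrix, and scale $\gamma$ so that $V<1$. Let $W_t\sim N(0,\Sigma)$ be independent over time. Adjoin the series $Y_{t+1}=\gamma^\top\Sigma^{-1}W_t+\sqrt{1-V}\,\xi_t$, where $\xi$ is an independent standard white noise. This is a model of Section 3.2. The population pair of $Y$ is $(\Sigma\oplus1,(\gamma,0))$, which has the same $K$ and $V$. ∎

## B Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* Put $\kappa(a,b)=|a-b|/(a+b)^3$ and $J(v,w)=\int_0^w\int_v^\infty\kappa(a,b)\,da\,db$. Since $\partial_a[a/(a+b)^2]=(b-a)/(a+b)^3$,

$$\int_v^\infty\kappa(a,b)\,da=\begin{cases}\dfrac{v}{(v+b)^2},&b\le v,\\[2mm]\dfrac1{2b}-\dfrac{v}{(v+b)^2},&b>v.\end{cases}$$

For $v\le w$, integrating in $b$ gives

$$J(w,v)=\frac{v}{v+w},\qquad J(v,w)=\frac{v}{v+w}+\frac12\log\frac wv .$$

Consequently,

$$\frac{vJ(v,w)+wJ(w,v)}2=\frac14\Big(2v+v\log\frac wv\Big)=\frac14\int\frac{\min(\lambda,v)\min(\lambda,w)}{\lambda^2}\,d\lambda .$$

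By (A.1), the double integral in the lemma equals $\sum_{p,p'}c_pc_{p'}\lambda_pJ(\lambda_p,\lambda_{p'})$. Symmetrize in $p$ and $p'$ and apply the last display. ∎

*Proof of Lemma A.2.* In $L^2(0,\infty)\oplus L^2(0,\infty)$, define

$$\mu_j=\big(\mathbf 1_{[0,g_j]},\ f_j\mathbf 1_{[0,s_j/f_j]}\big)\quad(j<N),\qquad\mu_N=0 .$$

Take $y=\mu_0$ and $x_j=\mu_j/f_j$ for $0\le j<N$. Then $y$ lies in the span of the predictors, so $V=\|y\|^2=g_0$.

For $j\le k$ we have $\langle\mu_j,\mu_k\rangle=g_k+s_jf_k$. Therefore

$$\langle\mu_k,y-\mu_j\rangle=-s_jf_k,\qquad\langle\mu_j,y-\mu_k\rangle=g_j-g_k-s_jf_k .$$

By (A.7) and monotonicity, the second quantity lies in $[-s_jf_k,f_js_k]\subseteq[-f_js_k,f_js_k]$. The two formulas together give $|\langle x_j,y-\mu_k\rangle|\le s_k$ for every $j<N$ and every $k\le N$. Since $\mu_k$ has a coefficient vector of $\ell_1$ norm $f_k$, we get $D(s_k)\le f_k$. ∎

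For the interior indices in §A.5, the Gram matrix of the $\mu_j$ is $\min(g_j,g_k)+e^{-|u_j-u_k|}$. This is the random walk plus autoregression mentioned in the introduction.

## C Proof of Corollary 4.5

Let $B$ be the unit ball of $E$. We first verify the duality formula

$$K(\lambda,y)=\sup\{\langle w,y\rangle:w\in\lambda B,\ \|w\|_*\le1\}. \tag{C.1}$$

The inequality $\ge$ is immediate. Call the supremum $k$. By the Hahn–Banach theorem, $\langle\cdot,y\rangle=\phi+\psi$ on $E$, where

$$|\phi(w)|\le a\|w\|_E/\lambda,\qquad|\psi(w)|\le b\|w\|_*,\qquad a+b\le k .$$

The functional $\psi$ is continuous in the norm of $H$, so $\psi=\langle\cdot,z\rangle$ for some $z\in H$. By separation, $z$ lies in the $H$-closure of $bB$. Also $\|y-z\|_*\le a/\lambda$. Approximating $z$ from $bB$ gives $K(\lambda,y)\le a+b$, which proves (C.1).

Now let $0\ne y\in E$. For every rational $\lambda>0$, choose a minimizing sequence of vectors $x$ for $K(\lambda,y)$ and a maximizing sequence of vectors $w$ in (C.1). Enumerate all the resulting elements $x/\|x\|_E$ (for $x\neq0$) and $w/\lambda$ of $B$, starting the list with $y/\|y\|_E$.

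Let $K_m$ be the value of (1.1) with the first $m$ elements as predictors. Each of these pairs has $V=\|y\|^2$. The primal and dual programs show that $K_m(\lambda)\to K(\lambda,y)$ for rational $\lambda$. Monotonicity and continuity extend this to all $\lambda$. Since $K_m(\lambda)\le\min(\|y\|_E,\lambda\|y\|_*)$, dominated convergence carries (4.2) to the limit.

Each $K(\lambda,\cdot)$ is a continuous seminorm on $H$, so Fatou's lemma extends the upper bound to all $y\in H$. The middle expression in the corollary is then a continuous seminorm, and the lower bound extends by density. The orthonormal examples of §A.5 give optimality, with $E=\ell_1^d$. ∎

## D Proofs of the Sample Results

### D.1 Proof of Theorem 4.6

Let $\beta$ and $\nu$ be primal and dual population solutions at $\lambda$. They are deterministic, so Lemma E.2 applies to the sequences they define.

By Lemma E.1(iii), the sequence $X_{t+1,i}-\beta^\top X_t$ has size $9/4$, in the sense of Section E. Pairing it with each predictor gives

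$$\|\hat\Sigma\beta-\hat\gamma\|_\infty\le\|\Sigma\beta-\gamma\|_\infty+\tfrac94\epsilon .$$

This proves the upper bound in (4.3).

The sequence $\nu^\top X_t$ has size $\sigma=(\nu^\top\Sigma\nu)^{1/2}$. Unit variances and Lemma E.1(ii) give $K\le\sigma\le\min(\lambda,\sqrt\lambda)$. Lemma E.2 gives $\|\hat\Sigma\nu\|_\infty\le1+\sigma\epsilon$ and $\hat\gamma^\top\nu\ge K-\sigma\epsilon$. Thus $\nu/(1+\sigma\epsilon)$ is feasible for the sample dual, and

$$\hat K\ge\frac{K-\sigma\epsilon}{1+\sigma\epsilon}\ge K-\epsilon(\sigma+\sigma^2)\ge K-2\lambda\epsilon .$$

We used Lemma E.2 at most $2d+1$ times, which gives the stated probability.

For uniformity, note that $K/\lambda$ and $\hat K/\lambda$ are continuous and nonincreasing, and tend to zero at infinity. Their limits at zero are $\|\gamma\|_\infty\le1$ and $\|\hat\gamma\|_\infty$. These differ by at most $\epsilon$, except with probability $2de^{-\zeta}$.

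For each integer $p$ with $1\le p<\|\gamma\|_\infty/\epsilon$, apply (4.3) at a point where $K/\lambda=p\epsilon$. Between consecutive points, including $0$ and $\infty$, the function $K/\lambda$ changes by at most $\epsilon$. Monotonicity then bounds the error everywhere by $13\epsilon/4$. The total failure probability is at most $(6d/\epsilon+2d)e^{-\zeta}$. ∎

### D.2 Proof of Theorem 4.7

Either hypothesis implies $\eta\le1/10$. By Lemma E.2, except with probability $4d^2e^{-\zeta}$, all entries of $\hat\Sigma-\Sigma$ and $\hat\gamma-\gamma$ are at most $\epsilon$ in modulus, and the sample response satisfies $\|y\|^2\le1+\epsilon$. We work on this event. No step below uses that $i$ is a predictor, so the last assertion of the theorem follows as well.

**The solution is nonzero.** The data have a density, and $\hat\gamma_j$ and $\hat\gamma_j^2-\hat\gamma_k^2$ (for $j\ne k$) are nonzero polynomials in the data. So $\max_j|\hat\gamma_j|$ is almost surely positive and attained at a unique index $j$. Moving $\beta_j$ from zero to $\delta\operatorname{sgn}\hat\gamma_j$, for small $\delta>0$, changes the objective by $\delta(1-\lambda\hat\Sigma_{jj})<0$.

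**Support under (a).** Let $G=\|\hat\gamma_C\|_\infty\ge9\eta$. All entries of $\hat\Sigma$ are at most $1+\eta\le1.1$ in modulus. A signed coordinate vector divided by $1.1$ is therefore dual feasible, and the optimal value exceeds $0.9G$.

For $j\notin C$ and $k\in C$, the definition of $\alpha$ gives $|\hat\Sigma_{jk}|\le\eta$ and $|\hat\gamma_j|\le\eta$. Suppose that a minimizer uses some $j\notin C$, and let $\nu$ be a dual solution. By Lemma E.1(i),

$$1=|(\hat\Sigma\nu)_j|\le\|\nu_{C^c}\|_1+\eta\|\nu\|_1 .$$

Hence $\|\nu_{C^c}\|_1\ge0.85$ and $\|\nu_C\|_1\le0.65$. The optimal value is then at most $0.65G+1.5\eta<0.82G$, a contradiction.

**Support under (b).** Let $\hat\beta$ and $\hat\nu$ be the primal and dual solutions of least Euclidean norm for the restricted pair $(\hat\Sigma_{CC},\hat\gamma_C)$. Let $\hat\theta$ be the residual level of $\hat\beta$. The restricted value satisfies $\hat K(2\lambda)\le\hat K(\lambda)+\lambda\hat\theta$. Applying (4.3) at $\lambda$ and $2\lambda$, and using the concavity of $K$, we get

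$$\hat\theta\ge\frac{K(2\lambda)-K(\lambda)}\lambda-\frac{25}4\epsilon\ge\theta_i(2\lambda)-\frac{25}4\epsilon\ge3\eta . \tag{D.1}$$

The vectors $e=y-x[\hat\beta]$ and $w=x[\hat\nu]$ are $\mathcal F_C$-measurable. For $j\notin C$, write $\sqrt n\,x_j=U+W$, where $U=\mathbb E[\sqrt n\,x_j\mid\mathcal F_C]$. Then $W$ is independent of $\mathcal F_C$, and both vectors are centered Gaussian with covariance at most $\tau I_n$.

Gaussian concentration gives $\|U\|\le\alpha\sqrt n+\sqrt{2\tau\zeta}$, except with probability $e^{-\zeta}$. Conditioning on $\mathcal F_C$ gives $|\langle W,v\rangle|\le\sqrt{2\tau\zeta}\,\|v\|$ for both $v=e$ and $v=w$, except with probability $4e^{-\zeta}$. Thus $|\langle x_j,v\rangle|\le\eta\|v\|$ for both vectors.

By Lemma E.1(iii) and (D.1),

$$|\langle x_j,e\rangle|\le\tfrac54\sqrt{1.1}\,\eta<\hat\theta .$$

Lemma E.1(ii) gives $10\eta\le\theta_i(2\lambda)\le(2\lambda)^{-1/2}$, and so

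$$|\langle x_j,w\rangle|\le\eta\sqrt\lambda<1 .$$

Pad $\hat\beta$ and $\hat\nu$ with zeros. The first inequality shows that the primal objective is unchanged in the full problem. The second shows that the dual vector remains feasible, with strict inequality outside $C$. Their values agree, so both are optimal. By Lemma E.1(i), every minimizer vanishes outside $C$.

The total failure probability is at most $(4d^2+12d+5d)e^{-\zeta}\le13d^2e^{-\zeta}$. ∎

### D.3 Proof of Corollary 4.8

The function $\theta_i$ is nonincreasing and at most $\|\gamma_C\|_\infty$. It vanishes beyond $r^{-2}$ by Lemma E.1(iv). By (4.1),

$$\mathsf LV_i\le2\lambda\|\gamma_C\|_\infty^2+r^{-2}\theta_i(2\lambda)^2\le\tfrac12V_i+r^{-2}\theta_i(2\lambda)^2 .$$

Since $\mathsf L-\frac12>0.16$, we get $\theta_i(2\lambda)\ge0.4\,r\sqrt{V_i}\ge10\eta$. ∎

### D.4 Proof of Theorem 4.9

Let $R\subseteq\{2,\dots,d\}$ have size $m-1$, and let $j\in\{2,\dots,d\}\setminus R$. Consider the $n$ pairs

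$$\left(X_{t,j},\ \frac{X_{t+1,1}-\vartheta\sum_{k\in R}X_{t,k}}{\sqrt{1-(m-1)\vartheta^2}}\right),\qquad t\le n .$$

Under both $\mathbb P_R$ and $\mathbb P_{R\cup\{j\}}$, these are independent Gaussian pairs with unit variances. They are independent of the remaining coordinates of the data, whose law is the same in both models. Their correlation is zero under $\mathbb P_R$. Under $\mathbb P_{R\cup\{j\}}$ it is $c$, where $c^2=\vartheta^2/(1-(m-1)\vartheta^2)$. The second moment of the likelihood ratio under $\mathbb P_R$ is therefore

$$(1-c^2)^{-n}=\Big(1+\frac{\vartheta^2}{1-m\vartheta^2}\Big)^n\le e^{2n\vartheta^2}.$$

Two applications of Cauchy–Schwarz, summing over the $d-m$ choices of $j$, give

$$\sum_j\mathbb P_{R\cup\{j\}}(\hat\jmath=j)\le e^{n\vartheta^2}\sum_j\mathbb P_R(\hat\jmath=j)^{1/2}\le e^{n\vartheta^2}\sqrt{d-m}.$$

Sum over $R$ and divide by $\binom{d-1}m$. Since $\binom{d-1}{m-1}/\binom{d-1}{m}=m/(d-m)$, the claim follows. ∎

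## E Auxiliary Results

**Lemma E.1.** *Let $\beta$ minimize (1.1) for a regression pair.*

*(i) We have $K(\lambda)=\max\{\gamma^\top\nu:\|\nu\|_1\le\lambda,\ \|\Sigma\nu\|_\infty\le1\}$. If $\nu$ attains the maximum and $\beta_j\ne0$, then $|(\Sigma\nu)_j|=1$.*

*(ii) Every feasible $\nu$ satisfies $\|x[\nu]\|^2\le\lambda$. Moreover, $\lambda\theta(\lambda)\le K(\lambda)\le\sqrt{\lambda V}$.*

*(iii) Both $x[\beta]$ and $y-x[\beta]$ have norm at most $\frac54\|y\|$.*

*(iv) Let $r$ be the inradius of $\operatorname{conv}\{\pm x_j\}$ within its span. If $\lambda>r^{-2}$, then $\Sigma\beta=\gamma$.*

*Proof.* (i) The formula is linear programming duality. At optimal points, equality holds in

$$\gamma^\top\nu=\beta^\top\Sigma\nu+(\gamma-\Sigma\beta)^\top\nu\le\|\beta\|_1+\lambda\|\Sigma\beta-\gamma\|_\infty ,$$

which gives the second assertion.

(ii) We have $\nu^\top\Sigma\nu\le\|\nu\|_1\|\Sigma\nu\|_\infty\le\lambda$ and $\gamma^\top\nu\le\sqrt V\|x[\nu]\|$. Concavity gives $\lambda\theta\le K$.

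(iii) By Hölder's inequality, the arithmetic–geometric mean inequality and (ii),

$$|\langle x[\beta],y-x[\beta]\rangle|\le\|\beta\|_1\|\Sigma\beta-\gamma\|_\infty\le\frac{K^2}{4\lambda}\le\frac{\|y\|^2}4 .$$

If $v$ is either of the two vectors, then $\|v\|^2\le\|v\|\|y\|+\|y\|^2/4$. Hence $\|v\|\le\frac{1+\sqrt2}2\|y\|\le\frac54\|y\|$.

(iv) Let $e$ be the projection of $y-x[\beta]$ onto the span. The definition of $r$ gives $\|\Sigma\beta-\gamma\|_\infty\ge r\|e\|$. It also gives $e=x[b]$ for some $b$ with $\|b\|_1\le\|e\|/r$. Replacing $\beta$ by $\beta+b$ changes the objective by at most $(r^{-1}-\lambda r)\|e\|$. Optimality forces $e=0$. ∎

Say that a centered Gaussian vector $U\in\mathbb R^n$ has *size* $a$ if $\operatorname{Var}U_t\le a^2$ for all $t$ and $\operatorname{Cov}U\preceq\tau a^2I_n$. The sum of jointly Gaussian vectors of sizes $a$ and $b$ has size $a+b$. The sequence $(u^\top X_t)_{t\le n}$ and its time shifts have size $(u^\top\Sigma u)^{1/2}$.

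**Lemma E.2.** *If $U$ and $W$ are jointly Gaussian with sizes $a$ and $b$, and $\epsilon\le1$, then*

$$\mathbb P\Big(\big|U^\top W-\mathbb E\,U^\top W\big|>n\,ab\,\epsilon\Big)\le2e^{-\zeta}.$$

*Proof.* Write $U=Pz$ and $W=Qz$ with $z$ standard Gaussian, and put $M=(P^\top Q+Q^\top P)/2$. Then $\|M\|_2\le\tau ab$ and $\|M\|_F\le\|P\|_2\|Q\|_F\le ab\sqrt{\tau n}$.

Diagonalize $M$ and use $\log\mathbb Ee^{s(z_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. As in [13], the Chernoff bound gives

$$|z^\top Mz-\operatorname{tr}M|\le2\|M\|_F\sqrt\zeta+2\|M\|_2\,\zeta$$

except with probability $2e^{-\zeta}$. The right side is at most $n\,ab\,(\epsilon/2+\epsilon^2/8)\le n\,ab\,\epsilon$. ∎
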